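# The price of positivity in robust optimization: counting the second-order cones of an uncertainty set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Li, Yamanaka, Fukuda and Yamashita recently proposed an uncertainty set that keeps $m$ uncertain parameters positive. Its robust counterpart has $m$ logarithmic terms, whereas an ellipsoid needs one second-order cone. We ask how few such cones can describe a positive set that contains theirs. The cones may have any dimension, and each linear inequality counts as one cone. For the model with the identity matrix, the $\ell_p$-norm, $p>1$, and a fixed uncertainty level $\tau$, the answer is $\Theta(m^{1-1/p})$. For $p=1$ there is a sharp threshold. One cone suffices if $\tau<1-\ln2$, while for fixed $\tau>1-\ln2$ the answer lies between $c_\tau\ln m$ and $(\ln m)^{O(\ln\ln\ln m)}$. For the downward deviations alone, the threshold is $1/2$ and the answer above it is $\Theta(\ln m)$. Both thresholds come from a general result: a nonnegative set that tolerates a fixed pattern of relative deviations of Euclidean norm greater than one, wherever the pattern is placed, needs at least logarithmically many cones.

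**Keywords:** Robust optimization, uncertainty set, positive-valued parameters, second-order cone lift, lower bound.

**Mathematics subject classification:** 90C17, 90C25, 52A27

## 1 Introduction

In robust optimization, a constraint is imposed for every parameter value in an uncertainty set. The choice of this set determines both the protection obtained and the size of the problem to be solved. For a second-order cone program, one basic measure of size is the number of cones, since the standard iteration bound of interior-point methods depends on this number and not on their dimensions.

The classical models differ widely in this respect. The box of [16] uses one constraint for each of the $m$ parameters. The ellipsoid of [3] uses a single cone, but it leaves the positive orthant when it is large. The truncated ellipsoid of [4] and the budget set of [6] can be kept positive, and their usual descriptions again have at least $m$ constraints. The recent work [17] enforces positivity through the function $t-\ln t-1$. It derives a dual reformulation with $m$ logarithmic terms and a probabilistic guarantee for lognormal parameters. It also proposes to study other functions in place of this one.

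It is therefore natural to ask whether some other set offers the same protection, stays positive, and needs only a few cones. Existing techniques do not settle this. The obstructions of Fawzi [8], Averkov [2] and Saunderson [15] use the zeros of a slack matrix, and our matrices have no zeros. Rank bounds such as Alon's [1] do not directly limit the number of cones of unbounded dimension. Barrier parameters are also insufficient: with the identity matrix and the $\ell_1$-norm, the set of [17] has a self-concordant barrier whose parameter is independent of $m$ [12, Section 5.3].

In this paper we prove lower bounds that apply to all nonnegative sets. The main one shows that, for fixed deviation patterns placed on arbitrary coordinates, $o(\ln m)$ cones can do no more than the ball inscribed in the orthant. The closest earlier result we know is [15, Lemma 4.4]. It implies, through hypergraph Ramsey numbers, that unboundedly many cones are needed if any two parameters may vanish exactly while the others stay positive. We obtain a logarithmic bound, and we obtain it for every pattern outside the ball.

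We also give constructions. For the model of [17] with the identity matrix and a fixed level, they match the lower bounds for every $\ell_p$-norm with $p>1$. In particular, the Euclidean norm used in [17] needs $\Theta(\sqrt m)$ cones. For $p=1$ they match for downward deviations, and they leave a gap for upward deviations. Finally, for independent lognormal parameters with a fixed common log-variance, every positive set with the guarantee of [17] at confidence at least $1/2$ needs linearly many cones.

Section 2 describes the model and the cost of a set. Section 3 proves the lower bounds, and Section 4 gives the constructions. Section 5 applies both to the model, and Section 6 concludes.

## 2 Preliminaries

We first fix the notation and state the problem. We then recall the factorization on which the lower bounds rest.

### 2.1 Notation and the uncertainty model

Let $[m]=\{1,\dots,m\}$, with $m\ge4$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_i$ for the $i$th unit vector. A norm without subscript is Euclidean. A *Lorentz cone* is a set $\{(t,v)\in\mathbb R\times\mathbb R^d\mid\|v\|\le t\}$ with $d\ge0$. It is self-dual, and its linear automorphisms act transitively on its interior.

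Let $g(t)=t-\ln t-1$. The model of [17] is
$$\Omega(a^0,\tau,A)=\{\operatorname{diag}(a^0)z\mid g(z_i)\le y_i\ (i\in[m]),\ \|Ay\|_p\le\tau\text{ for some }y\},$$
where we take the norm to be an $\ell_p$-norm and $\tau>0$. Positive diagonal scalings do not affect our question, so we set $a^0=\mathbf 1$ and define
$$\Omega_p(\tau)=\Omega(\mathbf 1,\tau,I),\qquad \Omega_p^-(\tau)=\{z\in\Omega_p(\tau)\mid z\le\mathbf 1\}.$$
The second set contains a worst-case scenario of every constraint $f(z)\ge0$ with $f$ continuous and increasing. Other matrices $A$ are discussed in Remark 5.1. We will use the identity
$$g(1+t)=t^2\int_0^1\frac{s}{1+st}\,ds,\qquad t>-1.\tag{2.1}$$

### 2.2 Positive covers

**Definition 2.1.** For a nonempty convex set $U$, let $\operatorname{soc}(U)$ be the least $N$ such that
$$U=\{\pi(w)\mid w\in\mathcal A,\ q_j(w)\in L_j\ (j\in[N])\},$$
where $\mathcal A$ is a finite-dimensional affine space, $\pi$ and the $q_j$ are affine maps, and the $L_j$ are Lorentz cones. If there is no such $N$, we put $\operatorname{soc}(U)=\infty$.

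A *positive cover* of $X$ is a compact convex set $U$ with $X\subseteq U\subset\mathbb R^m_{++}$. We denote by $N(X)$ the least value of $\operatorname{soc}(U)$ over all positive covers of $X$.

A decision that is robust for a cover of $X$ is robust for $X$. Note that $\operatorname{soc}$ is subadditive under Minkowski sums. A box shows that $N(X)\le m$ for every compact $X\subset\mathbb R^m_{++}$.

**Example 2.1.** Let $\rho>0$ satisfy $g(1+\rho)=\tau$, and let $\mathbf 1+h\in\Omega_p(\tau)$. Then $h_i\le\rho$. The integral in (2.1) decreases in $t$, so $h_i^2\le\rho^2g(1+h_i)/\tau$. Hence
$$\|h\|_{2p}\le\rho.\tag{2.2}$$
If $\tau<g(2)=1-\ln2$, then $\rho<1$, and a single ball is a positive cover of $\Omega_1(\tau)$.

Similarly, $g(1+t)>t^2/2$ for $-1<t<0$. Thus, if $\tau\le1/2$, the compact set $\Omega_1^-(\tau)$ lies in a ball about $\mathbf 1$ of radius less than one.

### 2.3 Factorization

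A *system with $n$ cones* is a list of vectors $u^1,\dots,u^m$ in a product $\mathcal L$ of $n$ Lorentz cones. For $q\in\mathcal L$, it *generates* the vector $z(q)$ with entries
$$z_i(q)=\sum_{j=1}^n\langle u^i_j,q_j\rangle.$$
Let $\alpha^i_j$ and $\beta_j$ denote the first coordinates of $u^i_j$ and $q_j$. Then
$$0\le\langle u^i_j,q_j\rangle\le2\alpha^i_j\beta_j.\tag{2.3}$$
The next lemma is a form of the factorization theorem of [10].

**Lemma 2.2.** *If $U\subseteq\mathbb R^m_+$ and $\operatorname{soc}(U)<\infty$, then one system with at most $\operatorname{soc}(U)+1$ cones generates all points of $U$.*

*Proof.* Suppose that $q_j(w)$ is interior to $L_j$ for no feasible $w$. Then its feasible values lie in a ray, so the constraint can be replaced by equations and at most one scalar inequality that is not always tight. After these replacements, an average of feasible points is strictly feasible.

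By conic duality, every affine function $\phi$ that is nonnegative on $U$ satisfies
$$\phi(\pi(w))=u_0+\sum_j\langle u_j,q_j(w)\rangle\qquad(w\in\mathcal A)$$
for some $u_0\ge0$ and $u_j\in L_j$. Apply this to the coordinate functions, and use one more factor $\mathbb R_+$ for $u_0$. ∎

**Remark 2.1.** Consider the robust counterpart $\mathcal R(U)=\{(x,b)\mid a^\top x\ge b\ \forall a\in U\}$. The identity above gives $\operatorname{soc}(\mathcal R(U))\le\operatorname{soc}(U)+1$. Conversely, we can apply it to $\mathcal R(U)$, with the functions $a^\top x-b$ and the points $(\mathbf 1_i,0)$. This proves Lemma 2.2 with $\operatorname{soc}(\mathcal R(U))$ in place of $\operatorname{soc}(U)$. Our lower bounds therefore hold for every second-order cone formulation of the counterpart as well.

We call a system *normalized* if $\frac1m\sum_iu^i_j=(1,0)$ for every $j$. In that case
$$\frac1m\sum_i\alpha^i_j=1,\qquad\sum_j\beta_j=\frac1m\sum_iz_i(q).\tag{2.4}$$
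Normalization can be achieved without changing any term $\langle u^i_j,q_j\rangle$. If the mean of the $u^i_j$ is interior, apply an automorphism to them and its inverse transpose to $q_j$. Otherwise they all lie in one ray, and the factor can be replaced by $\mathbb R_+$.

## 3 Lower bounds for nonnegative uncertainty sets

This section treats three kinds of deviations: a fixed pattern, a large change of one parameter, and simultaneous changes of all parameters. The function $g$ plays no role here.

### 3.1 Deviations outside the inscribed ball

**Lemma 3.1.** *Let $\phi_1,\dots,\phi_n$ be nonnegative functions on a nonempty finite set $P$, with means $\bar\phi_j$, and let $0<\eta\le1$. There is a subset of size at least $(\eta/17)^n|P|$ on which each $\phi_j$ varies by at most $\eta\bar\phi_j$.*

*Proof.* Assign to each point the integers $\lfloor\phi_j/(\eta\bar\phi_j)\rfloor$, using $0$ when $\bar\phi_j=0$. Their sum is at most $2n/\eta$ for at least half of the points. At most $\binom{n+\lfloor2n/\eta\rfloor}{n}\le(3e/\eta)^n$ nonnegative integer vectors have such a sum. Take the largest class, and note that $6e<17$. ∎

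The following lemma is the key step. It selects coordinates on which every bounded generated vector is close to a list of squared distances, where each selected point is almost equidistant from all later ones. The coordinates do not depend on the vector, and the bound on $m$ does not depend on the dimensions of the cones.

**Lemma 3.2.** *Consider a normalized system with $n$ cones. Let $T\ge2$, $0<\eta\le1$ and $m\ge(34/\eta)^{nT}$. Then there are distinct indices $i_1,\dots,i_T$ with the following property. Whenever $q\in\mathcal L$ and $\max_iz_i(q)\le M$, there are points $x^1,\dots,x^T,y$ in a Euclidean space and numbers $\lambda_1,\dots,\lambda_{T-1}\in[0,8M]$ such that*
$$\bigl|\|x^s-y\|^2-z_{i_s}(q)\bigr|\le\eta M,\qquad\bigl|\|x^s-x^t\|^2-\lambda_s\bigr|\le8\eta M\quad(s<t).$$

*Proof.* Apply Lemma 3.1 to the functions $i\mapsto\alpha^i_j$. We obtain a set $P_1$ and numbers $A_j>0$ with $A_j-\eta\le\alpha^i_j\le A_j$ on $P_1$. For $i\in P_1$, write $u^i_j=(\alpha^i_j,A_jv^i_j)$. Then $\|v^i_j\|\le1$, and
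$$\hat u^i_j=\Bigl(v^i_j,\ \sqrt{1-\|v^i_j\|^2},\ 0\Bigr)$$
is a unit vector.

We select the indices as in the usual proof of Ramsey's theorem. Given $P_s$, choose any $i_s\in P_s$. Let $P_{s+1}$ be the subset of $P_s\setminus\{i_s\}$ given by Lemma 3.1 for the functions
$$\phi_{s,j}(i)=\|\hat u^i_j-\hat u^{i_s}_j\|^2.$$
By induction, $|P_s|\ge2m(\eta/34)^{ns}\ge2$ for $s\le T$, so the selection can be completed.

Now fix $q$, and write $q_j=\beta_j(1,r_j)$ with $\|r_j\|\le1$. Put $w_j=A_j\beta_j/2$ and
$$\hat q_j=\Bigl(-r_j,\ 0,\ \sqrt{1-\|r_j\|^2}\Bigr),\qquad X^i=(\sqrt{w_j}\,\hat u^i_j)_j,\qquad y=(\sqrt{w_j}\,\hat q_j)_j.$$
Since $\|\hat u^i_j-\hat q_j\|^2=2+2\langle v^i_j,r_j\rangle$, we have
$$\|X^i-y\|^2=z_i(q)+\sum_j\beta_j(A_j-\alpha^i_j),\qquad i\in P_1.$$
By (2.4), the last sum lies in $[0,\eta M]$. This proves the first estimate for $x^s=X^{i_s}$. It also shows that all squared distances between the $X^i$ are at most $8M$.

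Finally, $\|X^i-X^{i_s}\|^2=\sum_jw_j\phi_{s,j}(i)$. On $P_{s+1}$, this quantity varies by at most $\eta\sum_jw_j\bar\phi_{s,j}$. The last sum is an average of squared distances, so it is at most $8M$. The second estimate follows with $\lambda_s=\|x^s-x^{s+1}\|^2$. ∎

For $h\in\mathbb R^k$, a *placement* of $h$ is a vector $\mathbf 1+\sum_{l=1}^kh_l\mathbf 1_{j_l}$ with distinct indices $j_1,\dots,j_k$.

**Proposition 3.3.** *Consider a system with $n\ge1$ cones.*

1. *If $\|h\|>1$ and the system generates every placement of $h$, then $\ln m\le C_hn$, where $C_h$ depends only on $h$.*
2. *If for every $i$ it generates a vector with $z_i\ge3$ and all other entries at most $1$, then $\ln m\le Cn$, where $C$ is an absolute constant.*

*Proof.* We normalize the system and begin with the first statement. Let $B$ be a large integer, to be fixed in terms of $h$. Put
$$\eta=1/B,\qquad s_l=l(B^2+1),\qquad T=s_k,\qquad M=1+\|h\|_\infty.$$
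It suffices to rule out $m\ge(34/\eta)^{nT}$. Assume this inequality, and apply Lemma 3.2 to the placement of $h$ at $i_{s_1},\dots,i_{s_k}$. Below, $\approx$ denotes equality up to $O(\eta)$, with a constant depending only on $h$.

Among the $B^2$ positions just before $s_l$, there are $B$ whose values $\lambda_s$ lie within $8M\eta$ of a common number $\Lambda_l$. Let $E_l$ be the list of the corresponding points, and let $F_l=\{x^{s_l}\}$. For two lists, let $D(E,F)$ be the mean squared distance over all pairs, and let $\bar E$ denote the centroid of $E$. Expanding the squares gives
$$2\langle\bar E-\bar F,\bar E'-\bar F'\rangle=D(E,F')+D(F,E')-D(E,E')-D(F,F').\tag{3.1}$$

Order the lists as $E_1,F_1,E_2,F_2,\dots$. Lemma 3.2 yields the following.

- We have $D(E_l,H)\approx\Lambda_l$ if $H=E_l$ or $H$ comes after $E_l$. When $H=E_l$, the pairs with equal indices have total weight only $\eta$.
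- We have $D(F_l,H)\approx\lambda_{s_l}$ if $H$ comes after $F_l$.
- We have $D(E_l,\{y\})\approx1$ and $D(F_l,\{y\})\approx1+h_l$.

Put $\zeta_l=x^{s_l}-\bar E_l$ and $\omega=\bar E_1-y$. From (3.1),
$$\|\zeta_l\|^2\approx\frac{\Lambda_l}2,\qquad\langle\zeta_l,\zeta_{l'}\rangle\approx0\quad(l\ne l'),\qquad2\langle\zeta_l,\omega\rangle\approx h_l,$$
$$\|\omega\|^2\approx1-\frac{\Lambda_1}2,\qquad\|\bar E_l-\bar E_1\|^2\approx\frac{\Lambda_1-\Lambda_l}2.$$
The last relation gives $\Lambda_l\le\Lambda_1+O(\eta)$. Hence $\zeta=\sum_lh_l\zeta_l$ satisfies
$$\|\zeta\|^2\le\tfrac12\Lambda_1\|h\|^2+O(\eta),\qquad2\langle\zeta,\omega\rangle\approx\|h\|^2.$$
By the Cauchy–Schwarz inequality,
$$\|h\|^4\le\Lambda_1(2-\Lambda_1)\|h\|^2+O(\eta)\le\|h\|^2+O(\eta).$$
Since $\|h\|>1$, this is false for large $B$.

For the second statement, scale each vector down so that its large entry equals $3$. Repeat the construction with $k=1$ and $M=3$, using the vector that belongs to $i_T$. Then $\|\zeta_1\|^2\approx\Lambda_1/2$ and $\|\omega\|^2\le1-\Lambda_1/2+O(\eta)$. Therefore
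$$3\approx\|\zeta_1+\omega\|^2\le2\|\zeta_1\|^2+2\|\omega\|^2\le2+O(\eta),$$
which is again false for large $B$. ∎

Combining the first statement with Lemma 2.2 gives our main lower bound.

**Theorem 3.4.** *Let $h\in\mathbb R^k$ satisfy $\|h\|>1$. There is $c_h>0$ such that, for all $m\ge k$, every convex set $U\subseteq\mathbb R^m_+$ containing all placements of $h$ satisfies*
$$\operatorname{soc}(U)+1\ge c_h\ln m.$$

The assumption cannot be weakened. If $\|h\|\le1$, the unit ball about $\mathbf 1$ is nonnegative and contains all placements of $h$.

### 3.2 Large deviations of one parameter

By Theorem 3.4, boundedly many cones cannot allow each single parameter to be multiplied by a fixed factor $R>2$. We now quantify the dependence on $R$. The counting step follows the own-subset argument for cover-free families [9], and the resulting bound has the same form as the rank bound in [1].

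**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. If $R\ge3$ and a convex set $U\subseteq\mathbb R^m_+$ contains $\mathbf 1+(R-1)\mathbf 1_i$ for all $i$, then*
$$\operatorname{soc}(U)+1\ge c\min\Bigl\{m,\ \frac{R^2\ln m}{\ln R}\Bigr\}.$$

*Proof.* Take a normalized system with $n$ cones from Lemma 2.2. We use only that there are $q^i\in\mathcal L$ with $z_i(q^i)=R$ and $z_l(q^i)\le1$ for $l\ne i$. The case $m<10$ is trivial, and the case $R<10$ follows from Proposition 3.3(2). If $R>m$, we scale the $q^i$ down and replace $R$ by $m$, which does not decrease the minimum. So assume $10\le R\le m$.

By (2.4), $\sum_j\beta_j\le2$ for each $q^i$. Let $H_i=\{j\mid\alpha^i_j>R/8\}$. By (2.3), the cones outside $H_i$ contribute at most $R/2$ to $z_i(q^i)$, so those in $H_i$ contribute at least $R/2$. Also, (2.4) gives $\sum_i|H_i|\le8nm/R$. Thus $|H_i|\le16n/R$ for at least $m/2$ indices.

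Put $t=\lceil96n/R^2\rceil\le n$. For each of these indices, the $t$ largest terms of $z_i(q^i)$ have sum at least
$$\frac R2\min\Bigl\{1,\frac t{|H_i|}\Bigr\}\ge3.$$
At least $m/\bigl(2\binom nt\bigr)$ indices use the same $t$ cones. Restrict the system to these indices and these cones. All discarded terms are nonnegative, so Proposition 3.3(2) applies and gives
$$m\le2\binom nt e^{Ct}.$$
If $t=1$, then $m=O(n)$. Otherwise $t\le192n/R^2$ and $\binom nt\le(en/t)^t\le R^{2t}$, so $\ln m=O(nR^{-2}\ln R)$. ∎

### 3.3 Simultaneous deviations

We use two facts about the standard Gaussian measure $\gamma$.

- For closed convex sets $X,Y$ symmetric about the origin, $\gamma(X\cap Y)\ge\gamma(X)\gamma(Y)$ [14].
- For every closed set $X$ of positive measure, $\int\exp(\operatorname{dist}(\xi,X)^2/4)\,d\gamma(\xi)\le1/\gamma(X)$ [11].

**Theorem 3.6.** *Let $a_i=\varphi(G_i)$, where $\varphi\ge0$ is measurable and the $G_i$ are independent standard normal variables. Assume that $\kappa=\mathbb E[G_1a_1]>0$ and $v=\mathbb E[(1+G_1^2)a_1^2]<\infty$. If a closed convex set $U\subseteq\mathbb R^m_+$ satisfies $\mathbb P(a\in U)\ge1/2$, then*
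$$\operatorname{soc}(U)+1\ge\frac{\kappa^2m}{2592\,v}.$$

*Proof.* Take a normalized system with $n$ cones from Lemma 2.2. The set $I=\{i\mid\sum_j\alpha^i_j\le2n\}$ has at least $m/2$ elements. For each $j$,
$$\sum_{i\in I}\|u^i_j\|^2\le2\sum_{i\in I}(\alpha^i_j)^2\le4nm.$$
By Markov's inequality and the first fact, the set
$$X=\Bigl\{\xi\in\mathbb R^I\Bigm|\Bigl\|\sum_{i\in I}\xi_iu^i_j\Bigr\|^2\le8nm\ \ (j\in[n])\Bigr\}$$
has Gaussian measure at least $2^{-n}$. For $\xi\in X$ and $z=z(q)\in U$, the bound $\|q_j\|\le\sqrt2\beta_j$ and (2.4) give
$$\sum_{i\in I}\xi_iz_i\le4\sqrt{nm}\sum_j\beta_j\le4\sqrt n\,\|z\|.\tag{3.2}$$

Each of the following inequalities fails with probability at most $1/8$:
$$\operatorname{dist}(G_I,X)\le4\sqrt n,\qquad\|a\|\le\sqrt{8mv},\qquad\sum_{i\in I}G_ia_i\ge\frac{\kappa m}2-\sqrt{8mv}.$$
This follows from the second fact, Markov's inequality and Chebyshev's inequality, respectively. Hence all three hold at some outcome with $a\in U$. Applying (3.2) to the point of $X$ nearest to $G_I$, we get
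$$\frac{\kappa m}2-\sqrt{8mv}\le8\sqrt n\,\sqrt{8mv}.$$
Thus $\kappa m/2\le9\sqrt{8nmv}$, which is the claim. ∎

## 4 Construction of sets with few cones

We now turn to upper bounds. Deviations smaller than the nominal value are handled by balls on groups of coordinates. Larger ones require a different construction.

### 4.1 Deviations smaller than the nominal value

For a map $f:[m]\to[r]$ and $\theta>0$, define
$$V(f,\theta)=\{h\in\mathbb R^m\mid\|h_S\|\le\theta\text{ for every fiber }S\text{ of }f\}\subseteq[-\theta,\theta]^m.$$

**Lemma 4.1.** *Fix $\rho>0$ and $0<\delta<\theta$. There is a compact convex set $V\subseteq[-\theta,\theta]^m$ with $\operatorname{soc}(V)=O(\ln m)$ that contains every $h$ with $\|h\|\le\rho$ and $\|h\|_\infty\le\delta$.*

*Proof.* Choose $\epsilon\in(0,1]$ with $\sqrt\epsilon\,\rho^2\le\theta^2-\delta^2$. Put $r=\lceil2/\epsilon\rceil$ and $D=\lceil4\epsilon^{-2}\ln m\rceil$, and take $D$ independent uniformly random maps $f_l:[m]\to[r]$. By Hoeffding's inequality, a given pair of indices collides under more than $\epsilon D$ maps with probability at most $m^{-2}$. We fix maps for which this happens for no pair.

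Let $V$ be the convex hull of the sets $V(f_l,\theta)$. It consists of the sums $\sum_lh^l$ with $\|h^l_S\|\le\theta t_l$ on the fibers of $f_l$ and $\sum_lt_l=1$. This description uses at most $Dr$ cones.

Let $h$ be as in the statement. By averaging, for some $l$ the sum of $h_i^2h_{i'}^2$ over the ordered colliding pairs $i\ne i'$ is at most $\epsilon\rho^4$. Each fiber $S$ of this map then satisfies
$$\|h_S\|^4\le\delta^2\|h_S\|^2+\epsilon\rho^4.$$
Hence $\|h_S\|^2\le\delta^2+\sqrt\epsilon\,\rho^2\le\theta^2$, and $h\in V$. ∎

For deviations of large Euclidean norm we use an expansion argument, of the kind familiar from sparse recovery [5].

**Lemma 4.2.** *Let $s\in[m]$ and $0<\delta\le\theta/4$. There is a compact convex set $V\subseteq[-\theta,\theta]^m$ that contains every $h$ with at most $s$ nonzero entries and $\|h\|_\infty\le\delta$, and that satisfies*
$$\operatorname{soc}(V)\le C(1+s\delta^2/\theta^2)\ln(em/s)$$
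*for an absolute constant $C$.*

*Proof.* Put $b=\theta^2/(4\delta^2)\ge4$, $r=\lceil600s/b\rceil$ and $D=\lceil4\ln(em/s)\rceil$. Take $D$ independent uniformly random maps $f_l:[m]\to[r]$. Call a fiber *light* for $J\subseteq[m]$ if it contains at most $b$ elements of $J$. We claim that, with positive probability, every nonempty $J$ with $|J|\le s$ has an element that lies in at least $D/2$ light fibers.

Let $|J|=k$ and $\mu=k/(br)\le k/(600s)$. If $J$ violates the claim, then more than $kD/2$ of the pairs $(i,l)\in J\times[D]$ fall into a family of at most $kD/b=\mu Dr$ fibers. There are at most $(e/\mu)^{\mu Dr}\le(e/\mu)^{kD/4}$ such families. For a fixed family, the number of pairs falling into it is a sum of independent Bernoulli variables with mean at most $\mu kD$. By Chernoff's bound, it exceeds $kD/2$ with probability at most $(2e\mu)^{kD/2}$. So $J$ violates the claim with probability at most
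$$(4e^3\mu)^{kD/4}\le\Bigl(\frac k{e^2s}\Bigr)^{kD/4}\le\Bigl(\frac k{e^2m}\Bigr)^k.$$
There are at most $(em/k)^k$ sets of size $k$, and $\sum_{k\ge1}e^{-k}<1$. The claim follows.

Fix such maps and set $V=\frac1D\sum_lV(f_l,\theta)$, which uses at most $Dr$ cones. Starting from the support of $h$, repeatedly remove an element $i$ given by the claim. Record the set $M_i$ of maps whose fiber at $i$ is light at that moment. Put $h^l_i=Dh_i/|M_i|$ for $l\in M_i$, and $h^l_i=0$ otherwise.

Then $h=\frac1D\sum_lh^l$ and $|h^l_i|\le2\delta$. A fiber of $f_l$ carries at most $b$ nonzero entries of $h^l$, because at most $b$ elements remain in it when it is first used. Hence $h^l\in V(f_l,\theta)$. ∎

### 4.2 Deviations larger than the nominal value

A nonnegative set that is symmetric about $\mathbf 1$ cannot let a parameter more than double. The next construction passes this limit with far fewer than $m$ cones. It combines the tree hashing of [18] with a search for the first position where two strings differ, as in [13]. The idea of obtaining lifts from randomized protocols is due to [7]. We need a success probability that is *exactly* the same for all pairs of distinct strings.

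**Theorem 4.3.** *Let $K\ge1$ and $d=\lceil\log_2\log_2m\rceil$. There is a compact convex set $W\subseteq\mathbb R^m_+$ that contains $\mathbf 1+h$ whenever $h\ge0$ and $\|h\|_1\le K$, and that satisfies*
$$\operatorname{soc}(W)\le(8Kd)^{2d+1}.$$

*Proof.* Let $r$ be a power of two with $2Kd\le r<4Kd$. Identify $[m]$ with a set of strings in $\mathbb F_r^{2^d}$, whose positions are the leaves of a complete binary tree of height $d$.

*The search.* Fix $r+1$ pairwise nonproportional nonzero linear forms on $\mathbb F_r^2$. Each nonzero vector is annihilated by exactly one of them. A *seed* chooses one form for each height $1,\dots,d$. Given a seed and a string, label the leaves by the entries of the string. Label each other node by applying the form of its height to the labels of its two children. All labels are linear in the string.

If the root label is nonzero, descend from the root, going left when the left child has a nonzero label and right otherwise. This search ends at a nonzero entry. We say that it *succeeds* if it ends at the first nonzero entry. In all other cases, including a zero root label, it *fails*.

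Consider a nonzero string. The search succeeds exactly when all ancestors of its first nonzero entry have nonzero labels, since every subtree to the left of that entry is zero. Under a uniform seed, the form at each height is independent of the labels below it. The success probability is therefore exactly
$$c=\Bigl(\frac r{r+1}\Bigr)^d.$$
For the zero string, the search always fails. Since $1-c\le d/(r+1)$, we have $c/(1-c)\ge K$.

*The cones.* Fix a seed and a leaf $b$. The *type* of a string consists of its label at $b$ and its labels at the $d$ siblings along the path from $b$ to the root. The type determines all labels on that path.

For each class $S\subseteq[m]$ of strings of equal type, consider the vectors that vanish outside $S$ and have the form
$$y_i=t+w_{(i_1,\dots,i_{b-1})}\quad(i\in S),\qquad\|w\|\le t,$$
where $w$ is indexed by the prefixes of length $b-1$. These vectors are nonnegative and are described by one Lorentz cone. They include the indicator of $S$. They also include the indicator of $S$ with all strings of any one prefix removed.

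Let $\mathcal C\subseteq\mathbb R^m_+$ be the sum of these cones over all seeds, leaves and types. It has at most $(r+1)^d2^dr^{d+1}<(2r)^{2d+1}$ summands, and it contains $\mathbf 1$.

*The required points.* Fix $k\in[m]$ and a seed. The strings $i$ for which the search on $i-k$ fails form the disjoint union of the following sets:

- the strings for which $i-k$ has root label zero;
- for each leaf $b$, the strings for which the search ends at $b$ and whose prefix of length $b-1$ differs from that of $k$.

By linearity, the first set is a union of type classes at the first leaf. Each of the others is a union of type classes at $b$, with one prefix removed. Hence the indicator of the failure set lies in $\mathcal C$.

Averaging over the seeds gives $(1-c)\mathbf 1+c\mathbf 1_k\in\mathcal C$. Since $\mathcal C$ is a convex cone containing $\mathbf 1$, it follows that $\mathbf 1+K\mathbf 1_k\in\mathcal C$. Finally, bound the sum of all variables $t$ by a constant large enough to retain these $m$ points and $\mathbf 1$. This adds one cone and gives a compact convex set $W$. ∎

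## 5 Consequences for the positive-valued model

We now combine the two preceding sections. We first treat the sets $\Omega_p(\tau)$, and then arbitrary positive sets with a probabilistic guarantee.

### 5.1 The number of cones

**Theorem 5.1.** *For fixed $p$ and fixed $\tau>0$, the following hold as $m\to\infty$, with constants depending on $p$ and $\tau$.*

1. *If $1<p\le\infty$, then both $N(\Omega_p(\tau))$ and $N(\Omega^-_p(\tau))$ are $\Theta(m^{1-1/p})$.*
2. *If $\tau\le1/2$, then $N(\Omega^-_1(\tau))=1$. If $\tau>1/2$, then $N(\Omega^-_1(\tau))=\Theta(\ln m)$.*
3. *If $\tau<1-\ln2$, then $N(\Omega_1(\tau))=1$. If $\tau>1-\ln2$, then*
$$c_\tau\ln m\le N(\Omega_1(\tau))\le(\ln m)^{O(\ln\ln\ln m)}.$$

*Moreover, there is an absolute constant $c>0$ such that, for all $m$, all $p\ge1$ and all $\tau\ge2$,*
$$N(\Omega_p(\tau))\ge c\min\{m,\ \tau^2\ln m/\ln\tau\}.$$

*Proof.* Every positive cover of these sets needs at least one cone. The cases with value one were shown in Example 2.1.

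*Lower bounds.* For statement 1, put $\delta=\min\{1/2,\sqrt\tau\,m^{-1/(2p)}\}$. By (2.1), $g(1-\delta)\le\delta^2$, so $\{1-\delta,1\}^m\subseteq\Omega^-_p(\tau)$. Apply Theorem 3.6 with $\varphi=1-\delta$ on the negative half-line and $\varphi=1$ elsewhere. Here $\kappa=\delta/\sqrt{2\pi}$ and $v\le2$.

For statement 2, choose $s>1$ with $s^2<2\tau$. By (2.1), $k\,g(1-s/\sqrt k)\to s^2/2<\tau$ as $k\to\infty$. So, for some fixed $k$, the set $\Omega^-_1(\tau)$ contains all placements of $-(s/\sqrt k)(1,\dots,1)\in\mathbb R^k$. This vector has norm $s$, and Theorem 3.4 applies.

For statement 3, apply Theorem 3.4 with $k=1$ and $h=\rho$, where $g(1+\rho)=\tau$ and hence $\rho>1$. The last assertion follows from Theorem 3.5 with $R=1+\tau$, since $g(1+\tau)\le\tau$.

*Upper bounds.* A box settles $p=\infty$, so let $p<\infty$. Put $\eta=e^{-1-\tau}/4$ and $\delta_0=\eta/16$. Every $z=\mathbf 1+h\in\Omega_p(\tau)$ satisfies $z\ge4\eta\mathbf 1$ and (2.2). Split $h=h^++h^-+h^0$, where $h^+$ keeps the entries above $\delta_0$ and $h^-$ keeps those below $-\delta_0$. Then
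$$z=\eta\mathbf 1+(\eta\mathbf 1+h^+)+\bigl((1-3\eta)\mathbf 1+h^-\bigr)+(\eta\mathbf 1+h^0).$$
We place each bracket in a fixed compact convex subset of $\mathbb R^m_+$. The sum of these three sets, shifted by $\eta\mathbf 1$, is then a positive cover.

By (2.2), $h^+$ and $h^-$ have at most $(\rho/\delta_0)^{2p}$ nonzero entries, so their $\ell_1$-norms are bounded independently of $m$. The first bracket therefore lies in $\eta W$, with $W$ from Theorem 4.3 for a constant $K$. This costs $(\ln m)^{O(\ln\ln\ln m)}$ cones. For $\Omega^-_p(\tau)$ it costs nothing, because $h^+=0$. The second bracket costs $O(\ln m)$ cones by Lemma 4.1, with $\delta=1-4\eta$ and $\theta=1-3\eta$.

If $p=1$, Lemma 4.1 with $\delta=\delta_0$ and $\theta=\eta$ handles the third bracket. This proves statements 2 and 3.

Now let $p>1$. Put $\delta_l=2^{-l}\delta_0$ and $s_l=(2\rho/\delta_l)^{2p}$, and let $L$ be the first index with $s_L\ge m$. For large $m$, we have $m\le s_L<4^pm$ and $L=O(\ln m)$. Split $h^0$ into levels: level $l<L$ keeps the entries with $\delta_{l+1}<|h_i|\le\delta_l$, and level $L$ keeps the rest. By (2.2), level $l$ has at most $\min\{m,s_l\}$ nonzero entries. Also,
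$$s_l\delta_l^2=4\rho^2s_l^{1-1/p}=O\bigl(m^{1-1/p}\,4^{-(p-1)(L-l)}\bigr).$$
Choose $\theta_l=4\delta_l+c_0\,2^{-(p-1)(L-l)/2}$, with a constant $c_0>0$ so small that $\sum_l\theta_l\le\eta$. Lemma 4.2 places level $l$ in a subset of $[-\theta_l,\theta_l]^m$. The sum of these subsets lies in $[-\eta,\eta]^m$, and its number of cones is
$$O\Bigl(\sum_{l=0}^L\bigl(1+m^{1-1/p}\,2^{-(p-1)(L-l)}\bigr)(1+L-l)\Bigr)=O(m^{1-1/p}).$$
The first two brackets cost only $m^{o(1)}$ cones, so statement 1 follows. ∎

**Remark 5.1.** For nonsingular $A$, with operator norms taken on $\ell_p$,
$$\Omega_p(\tau/\|A\|_p)\subseteq\Omega(\mathbf 1,\tau,A)\subseteq\Omega_p(\tau\|A^{-1}\|_p).$$
Statement 1 therefore extends to $\Omega(a^0,\tau,A)$ whenever $\|A\|_p$ and $\|A^{-1}\|_p$ stay bounded.

**Remark 5.2.** Replacing $g$ by another function, as suggested in [17], does not remove the obstruction. Let $\psi\ge0$ be convex on $(0,\infty)$ with $\psi(1)=0$, and fix $\tau$. Suppose that in some dimension the set $\{z\mid\sum_i\psi(z_i)\le\tau\}$ has a point outside the closed unit ball about $\mathbf 1$. Then in all higher dimensions it contains every placement of that deviation, and Theorem 3.4 applies.

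**Example 5.1.** Fix $0<\delta<1$, $\rho>0$ and a positive integer $\Gamma$. By Theorem 3.4 and Lemma 4.1, the truncated ellipsoid
$$\{\mathbf 1+h\mid\|h\|\le\rho,\ \|h\|_\infty\le\delta\}$$
of [4] has $N=1$ for $\rho<1$ and $N=\Theta(\ln m)$ for $\rho>1$. The same holds for the budget set $\{\mathbf 1+h\mid\|h\|_1\le\Gamma\delta,\ \|h\|_\infty\le\delta\}$ of [6], with $\rho=\delta\sqrt\Gamma$.

### 5.2 Probabilistic guarantee

One could give up containing the model and ask only for its statistical protection. We say that $U$ is *$\varepsilon$-safe* for a class of functions if every $f$ in the class with $\min_Uf\ge0$ satisfies $\mathbb P(f(a)\ge0)\ge1-\varepsilon$. The guarantee of [17, Theorem 4.11] provides this without any assumption on the form of $f$.

**Corollary 5.2.** *Let $a_1,\dots,a_m$ be independent lognormal variables whose logarithms have a common variance $\sigma^2>0$. There are $c_\sigma,\varepsilon_\sigma>0$ such that every compact convex set $U\subseteq\mathbb R^m_+$ satisfies the following.*

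1. *If $U$ is $\varepsilon$-safe for all continuous functions and $\varepsilon\le1/2$, then $\operatorname{soc}(U)+1\ge c_\sigma m$.*
2. *If $U$ is $\varepsilon$-safe for all affine functions and $\varepsilon<\varepsilon_\sigma$, then $\operatorname{soc}(U)+1\ge c_\sigma\ln m$.*

*Proof.* Rescale the coordinates so that $a_i=\exp(\sigma G_i-\sigma^2/2)$. In the first case, $f=-\operatorname{dist}(\cdot,U)$ gives $\mathbb P(a\in U)\ge1/2$. Theorem 3.6 then applies with $\kappa=\sigma$.

In the second case, suppose that $z=\mathbf 1+2\cdot\mathbf 1_i\notin U$. Separation gives $x$ with $x^\top z<\min_{a'\in U}x^\top a'$, and hence $\mathbb P(x^\top(a-z)\le0)\le\varepsilon$.

The centered variable $Y=\sum_{l\ne i}x_l(a_l-1)$ satisfies $\mathbb EY^4\le Q(\mathbb EY^2)^2$, with $Q\ge1$ depending only on $\sigma$. Hölder's inequality gives
$$\sqrt{\mathbb EY^2/Q}\le\mathbb E|Y|=2\,\mathbb E\max\{-Y,0\}\le2\sqrt{\mathbb EY^2\;\mathbb P(Y\le0)}.$$
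Thus $\mathbb P(Y\le0)\ge1/(4Q)$, and this is also true when $Y=0$. By independence,
$$\mathbb P(x^\top(a-z)\le0)\ge\frac{\min\{\mathbb P(a_i\le3),\,\mathbb P(a_i\ge3)\}}{4Q}=:\varepsilon_\sigma,$$
which is a contradiction. So $U$ contains all placements of $h=2$, and Theorem 3.4 applies. ∎

The first bound has the optimal order, because a sufficiently large positive box is $\varepsilon$-safe for any $\varepsilon>0$ and uses $m$ cones.

## 6 Conclusion

We studied how many second-order cones are needed to keep an uncertainty set positive. With $o(\ln m)$ cones, the fixed deviation patterns that can be tolerated in every position are exactly those of the inscribed ball. For the model of [17] with the identity matrix and a fixed level, we found the optimal order for every $\ell_p$-norm with $p>1$, and the sharp thresholds $1/2$ and $1-\ln2$ for the $\ell_1$-norm.

Some questions remain. We did not close the gap in Theorem 5.1(3), and we do not know the optimal dependence on a growing level $\tau$. Our constructions reduce only the number of cones: they use cones of high dimension and enlarge the uncertainty set. It would be useful to control the total dimension and the added conservatism as well.
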